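# THE AMPLITUDE BUDGET AS A STATISTICAL THRESHOLD IN PRE-NORMALIZED RESIDUAL STACKS: SHARP EXPONENTS FOR CAPACITY AND PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a pre-normalized network, hidden states stay away from zero while the total amplitude $A$ of the residual branches is below the embedding radius. We determine how capacity behaves as this budget runs out. Consider stacks of arbitrary depth made of SwiGLU and linear branches, which covers decoders on length-one inputs. Take fixed embeddings of radius at least one, RMSNorm regularizer $0<\nu\le1$, and $A\ge1/2$. Put
$$K=\max\{1-A,\sqrt\nu\}^{-\kappa-1/2}\,e^{(A-1)_+/\sqrt\nu},\qquad \kappa=\max\mathrm{swish}'\approx1.0998 .$$
The worst-case Rademacher complexity of the normalized output on $m$ examples is $\widetilde O(K\sqrt{P/m})$, where $P$ is the size of one branch. It is $\widetilde\Omega(\min\{1,K/\sqrt m\})$ once the widths are at least logarithmic in $m$. Up to logarithms and the factor $P$, capacity at such widths thus diverges like $(1-A)^{-(2\kappa+1)}\approx(1-A)^{-3.1997}$, until the regularizer cuts it off, and grows exponentially beyond $A=1$. The lower bound needs no variation of radii across hypotheses. We also show that the optimal propagation exponent is $\kappa$. For longer inputs with bounded query and key weights, we prove an upper bound of the same shape with unmatched exponents.

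## 1 INTRODUCTION

A pre-normalized branch reads a vector of bounded length, so its weights limit how far it can move the residual stream. Anonymous (2027), cited below as [RL], sums these limits into an *amplitude budget* $A$. If embeddings have radius at least $a_0>A$, every hidden state has radius at least $a_0-A$. Public checkpoints miss this condition by more than six orders of magnitude, and [RL] asks whether the gap can be closed.

That paper uses the floor to control generalization. Its bounds either assume a bound on the complexity of the raw hidden states or pay for every sublayer. Two questions therefore remain. Does the budget alone control capacity at every depth? Does anything statistical happen at $A=a_0$, or is this only where a triangle inequality stops working?

For SwiGLU and linear branches, the budget does control capacity, and $A=a_0$ is where a power law turns into exponential growth. To approach the origin on a tight budget, a trajectory must move inward at almost full speed. A branch that achieves this nearly saturates its amplitude bound. Saturation limits both its sensitivity and the amount of information it can write. We compute both limits and build one network that attains them together.

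We take $a_0=1$ and prove three groups of results.

1. **Capacity (§3).** We give upper and lower bounds with the same dependence on $A$, $\nu$ and $m$, up to logarithms. The lower bound uses large depth and logarithmic width. Exponential growth persists on a subclass with a certified radius floor, so a better floor certificate alone cannot remove it from depth-independent bounds.
2. **Propagation and depth reduction (§4.1–4.2).** We lower the SwiGLU propagation exponent $2+1/e$ of [RL] to $\kappa$ and show that $\kappa$ is optimal. Every stack is approximated to root-mean-square error $\alpha$ by $\widetilde O(K^2/\alpha^2)$ of its own branches.
3. **Longer inputs (§4.3).** With attention of bounded sensitivity, capacity remains polynomial in $1/(1-A)$ below the threshold, at every depth.

| Regime | Largest Lipschitz constant | Capacity scale $K^2$ |
|---|---|---|
| $A\le1-\sqrt\nu$ | $(1-A)^{-\kappa}$ | $(1-A)^{-2\kappa-1}$ |
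| $1-\sqrt\nu\le A\le1$ | $\nu^{-\kappa/2}$ | $\nu^{-\kappa-1/2}$ |
| $A\ge1$ | $\nu^{-\kappa/2}e^{(A-1)/\sqrt\nu}$ | $\nu^{-\kappa-1/2}e^{2(A-1)/\sqrt\nu}$ |

Table 1: Regimes for SwiGLU and linear stacks with $A\ge1/2$. The middle column is sharp up to absolute constants. The last is sharp up to logarithms and the factor $P$, at widths at least of order $\log K$.

### 1.1 Related literature

The closest work is [RL], whose model and amplitudes we adopt. Its Proposition 4.4 shows that the floor $a_0-A$ can be attained. Its capacity lower bounds concern a different effect, the variation of radii across hypotheses.

Depth-independent bounds are known for several classes without normalization. These include Frobenius-bounded networks (Golowich et al., 2018), flow-induced function spaces (E et al., 2022), residual networks whose weights vary slowly with depth (Marion, 2023), and flows with a convergent Chen–Fliess series (Hanson & Raginsky, 2024). Vardi et al. (2022) prove width-dependent lower bounds for one hidden layer. Than (2025) studies the capacity reduction from normalization when inputs have large variance, the regime opposite to ours. Pethick (2026) bounds the Lipschitz constant of SwiGLU by spectral and row norms, as [RL] does. We know of no earlier matching bounds near the amplitude threshold.

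Our depth reduction uses Maurey's sampling method (Pisier, 1981). Sampling the steps of a flow also appears in Campbell (2019), E et al. (2022) and Chizat (2025). What is new here is that one quantity, controlled by the remaining radius, bounds both the sampling variance and the excess sensitivity. The lower bound uses two standard devices: the ReLU representation of parity, and rapid switching between vector fields.

## 2 SETUP AND THE BUDGET QUESTION

We divide hidden states by $\sqrt d$, so that the Euclidean norm $|x|$ is the RMS radius. Write $\|\cdot\|$ for the operator norm. Constants $c,C>0$ are absolute and may change between occurrences, and $\asymp$ means equality up to such constants. For $0<\nu\le1$ put
$$r(x)=\sqrt{|x|^2+\nu},\qquad N(x)=x/r(x).$$

Let $\sigma_\beta(t)=t/(1+e^{-\beta t})$, so $\sigma_1=\mathrm{swish}$. The slope of swish is largest at the positive root $t_*\approx2.3994$ of $t\tanh(t/2)=2$, where it equals $\kappa=\frac12+\frac{t_*}4<1.1$. For every $\beta>0$,
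$$|\sigma_\beta(t)|\le|t|,\qquad|\sigma_\beta'(t)|\le\kappa,\qquad\sigma_\beta(t)-\sigma_\beta(-t)=t.\tag{1}$$

The family $\mathcal B$ of *unit branches* on $\mathbb R^d$ consists of the maps
$$F(z)=Wz\qquad\text{and}\qquad F(z)=W\big(\sigma_\beta(Gz)\odot Uz\big),\qquad\|W\|\le1,\ \ \beta>0 .$$
Here $G,U\in\mathbb R^{d_{\rm ff}\times d}$. One of them has operator norm at most one, and the other has rows of norm at most one. Put $P=d(d+d_{\rm ff})$.

After rescaling the matrices, the gated maps are exactly the SwiGLU branches with amplitude $M_{\rm ff}\le1$ in [RL, Proposition 4.1]. The two choices for $G,U$ correspond to the two terms in that proposition's minimum. On a length-one input, attention with $M_{\rm att}\le1$ is a linear unit branch, and single-head attention realizes all of these.

A *stack of budget $A$* is a map $\Phi:x_0\mapsto x_D$, of any depth $D$, given by
$$x_s=x_{s-1}+\lambda_sF_s(N(x_{s-1})),\qquad F_s\in\mathcal B,\quad\lambda_s\ge0,\quad\sum_s\lambda_s\le A.\tag{2}$$
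Inputs satisfy $|x_0|\ge1$. For a general floor $a_0$, replace $(A,\nu)$ by $(A/a_0,\nu/a_0^2)$. We ask for the size of
$$\mathfrak C_m=\sup_{|x^1|,\dots,|x^m|\ge1}\ \frac1m\,\mathbb E_\varepsilon\sup_\Phi\Big|\sum_{i=1}^m\varepsilon_iN(\Phi(x^i))\Big|.$$
This is the single-sign complexity of [RL] in RMS units. Equivalently, it is the worst-case Rademacher complexity of the readouts $\langle w,N(\Phi(x))\rangle$ with $|w|\le1$. Throughout, $A\ge1/2$ and
$$\delta=\max\{1-A,\sqrt\nu\},\qquad\tau=\frac{(A-1)_+}{\sqrt\nu},\qquad K=\delta^{-\kappa-1/2}e^\tau .$$
Note that $K\ge\delta^{-3/2}\ge1$ and $A\le1+\tau\le\log(eK)$.

## 3 THE SHARP COST OF RADIUS LEVEL

**Theorem 3.1 (Capacity across the threshold).** *For all $m,d,d_{\rm ff}\ge1$,*
$$\mathfrak C_m\le CK\sqrt{P/m}\,\log^3(em).\tag{3}$$
*Let $n=\min\{m,\lfloor K^2\rfloor\}$ and $k=\lceil\log_2(2n)\rceil$. If $d\ge k+3$ and $d_{\rm ff}\ge2k+5$, then*
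$$\mathfrak C_m\ge c\,k^{-5/2}\min\{1,K/\sqrt m\}.\tag{4}$$

*Proof.* See Appendices B.2 and C.3. □

At the smallest widths allowed in (4), $P=O(\log^2(em))$. Since also $\mathfrak C_m\le1$, the theorem then determines $\mathfrak C_m$ up to logarithms. The lower bound comes from an explicit example.

**Theorem 3.2 (Shattering without radius variation).** *Let $k\ge1$, $d\ge k+3$ and $d_{\rm ff}\ge2k+5$. There are $2^k$ inputs $x^\xi$ with $1\le|x^\xi|\le\sqrt2$, and a unit vector $w$, such that every labeling $(\varepsilon_\xi)$ by signs has a stack of budget $A$ with*
$$\varepsilon_\xi\langle w,N(\Phi(x^\xi))\rangle\ge c\min\{1,\ K2^{-k/2}k^{-5/2}\}\qquad\text{for all }\xi.\tag{5}$$
*For any $\rho>0$, the stacks can be chosen with common depth and weights $\lambda_s$, and with every radius $|x_s|$ within $\rho$ of a number depending only on $s$. If $A\le1$, only SwiGLU branches are needed.*

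*Proof sketch.* The inputs lie within about $\sqrt\delta$ of one unit vector. There are three stages.

1. While moving inward at almost full speed, the stack writes each label into a signal coordinate, at size about $\sqrt\delta\,2^{-k/2}$.
2. It continues inward to radius about $\delta$, with two gates held at the steepest point of swish. This multiplies the signal by about $\delta^{-\kappa}$.
3. The remaining budget multiplies the signal by about $e^\tau$.

The final normalization divides by about $\delta$. Appendix C gives the details. □

The obstruction applies to every learning rule. Take $2^kk^5\le K^2$, so that the margin is an absolute constant, and draw inputs and labeling uniformly. A learner with at most $2^{k-1}$ examples has not seen half the inputs. Its expected classification error is therefore at least $1/4$.

### 3.1 A certified floor does not replace the budget

**Corollary 3.3.** *Let $f>0$ satisfy $f^2+\nu\le1$, and let $d\ge k+4$ and $d_{\rm ff}\ge2k+5$. Then (5) holds, with $K$ computed from $f^2+\nu$ in place of $\nu$, for $2^k$ inputs of norm in $[1,\sqrt3]$ whose hidden states all have radius at least $f$.*

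*Proof.* Append to each input a coordinate equal to $f$ that no branch reads or writes. The other coordinates evolve as in (2) with regularizer $f^2+\nu$. Apply Theorem 3.2. □

The directional certificate of [RL, Theorem A.3] verifies this floor with zero directional budget. The capacity scale is nevertheless at least $\exp\{2(A-1)/\sqrt{f^2+\nu}\}$.

## 4 PROPAGATION AND DEPTH REDUCTION FROM AN AMPLITUDE BUDGET

Define the *defect* of a branch $F$ at $x$ by
$$\omega=1+\langle N(x),F(N(x))\rangle .$$
It measures how far the update falls short of full inward speed. A trajectory that has radius $R$ after spending budget $1-\delta$ has accumulated total defect at most $R$. Both results below rest on this fact.

### 4.1 The optimal propagation exponent

**Theorem 4.1.** *For $d\ge2$ and $d_{\rm ff}\ge3$, the supremum over stacks of budget $A$ of the Lipschitz constant on $\{|x|\ge1\}$ is $\asymp\delta^{-\kappa}e^\tau$.*

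*Proof sketch.* The product rule gives two terms in the derivative of a gated branch. One is at most $\kappa$. The other is at most $\kappa\sqrt{2\omega}$, and its cumulative effect is a constant factor. See Appendices A.3 and C.3. □

For SwiGLU stacks with $A<1$, [RL, Proposition H.1] gives order $\delta^{-(2+1/e)}$.

### 4.2 Reducing depth

**Theorem 4.2.** *Let $\Phi$ be a stack of budget $A$, let $\mathsf P$ be a probability measure on $\{|x|\ge1\}$, and let $0<\alpha\le1$. There is a stack $\Psi$ of budget $A$, formed by reweighting at most $C(1+\tau)^3K^2/\alpha^2$ branches of $\Phi$, such that*
$$\int|N(\Psi(x))-N(\Phi(x))|^2\,d\mathsf P(x)\le\alpha^2 .$$

*Proof sketch.* Group sublayers into blocks of weight $\eta$ and sample one branch from each. A branch of defect $\omega$ is within $\sqrt{2\omega}$ of $-N(x)$. On a trajectory that reaches radius $\delta$, the sampling error is therefore about $\sqrt{\eta\delta}$. Propagation and normalization turn this into $K\sqrt\eta$. See Appendix B.1. □

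### 4.3 Longer inputs

Now let a stream have at most $T$ positions, with norm $\max_t|x_t|$. Let $\mathcal B'$ be a family of stream maps that are bounded by one and $\chi$-Lipschitz on the unit ball, where $\chi\ge1$. Suppose that, for $0<\alpha\le1$, it has a uniform $\alpha$-net of log-size at most $P'\log(e/\alpha)$, where $P'\ge d$.

Unit-amplitude SwiGLU and attention branches with fixed query and key caps form such a family. Their input sensitivities are bounded in [RL, Proposition A.2], and $\chi,P'$ depend only on the widths and caps.

**Proposition 4.3.** *For stacks of budget $A$ over $\mathcal B'$, with input radius at least one at every position and readout at the last position, (3) holds with $P'$ in place of $P$ and with $K$ replaced by*
$$K'=\chi\sqrt{\log(eT)}\;\delta^{-\chi-1}e^{\chi(1+\tau)} .$$

*Proof.* See Appendix B.3. □

If $\mathcal B'$ contains $\mathcal B$ on length-one inputs, Theorem 3.2 also applies. The change from polynomial to exponential growth then occurs at the same budget.

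## 5 DISCUSSION AND LIMITATIONS

Radius level has a statistical cost of its own. In Theorem 3.2 the radii agree across hypotheses to any prescribed accuracy, so the distortion studied in [RL] plays no part. The exponent $2\kappa+1$ is twice the sum of three contributions: $\kappa$ from propagation, $1$ from the final normalization, and $-1/2$ from the limited ability of a saturated branch to write.

The lower bound is a worst-case statement at unrestricted depth, with one embedding per shattered point. It does not show that a given checkpoint generalizes poorly. Bounds that use the actual depth, the vocabulary size or the training algorithm can be smaller.

**Open problems.** (i) Determine the width dependence, where (3) and (4) differ by $\sqrt P$. (ii) Find the exponent at fixed width as $\delta\to0$, which the width condition in (4) excludes. (iii) Find the sharp exponent for attention on longer inputs.

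## A BRANCH ESTIMATES AND STABILITY

### A.1 One branch

For $x,x'\in\mathbb R^d$, write $r,r'$ for $r(x),r(x')$ and $z,z'$ for $N(x),N(x')$. Lift to the unit vectors $\hat z=(x,\sqrt\nu)/r$ and $\hat z'=(x',\sqrt\nu)/r'$, and put $v=\hat z'-\hat z$. The identity $|x'-x|^2=(r'-r)^2+rr'|v|^2$ gives
$$|z'-z|\le|v|\le|x'-x|/\sqrt{rr'}.\tag{6}$$

**Lemma A.1.** *Let $F\in\operatorname{conv}\mathcal B$, let $V=F\circ N$, and let $\omega$ be the defect at $x$.*

*(i) $|V(x)|\le1$, $\ 0\le\omega\le2$, and $|V(x)+N(x)|^2\le2\omega$.*

*(ii) If $q=|x'-x|/r\le1/2$, then $|V(x')-V(x)|\le\kappa q(1+\sqrt{2\omega}+5q)\le7q$.*

*(iii) $V$ is $\nu^{-1/2}$-Lipschitz.*

*Proof.* The defect is affine in $F$ and the square root is concave, so we may assume $F\in\mathcal B$. For a gated branch, let $Q$ be the one of $G,U$ with bounded operator norm and $Q'$ the one with bounded rows.

(i) For gated branches, (1) gives $|F(z)|\le|Qz\odot Q'z|\le1$. Linear branches also have $|F(z)|\le1$. The other claims follow from Cauchy–Schwarz and by expanding the square.

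(ii) By (6), $|v|\le q(1-q)^{-1/2}\le q(1+q)$. This settles linear branches. For gated branches, split the difference of products and use (1):
$$|F(z')-F(z)|\le\kappa\,|Q(z'-z)\odot Q'z'|+\kappa\,|Qz\odot Q'(z'-z)| .$$
The first norm is at most $|v|$.

For the second, let $g$ be a row of $Q'$, padded with a zero. Decompose it along and across $\hat z$. Since $\langle v,\hat z\rangle=-|v|^2/2$,
$$|\langle g,z'-z\rangle|\le|v|\sqrt{1-\langle g,z\rangle^2}+|v|^2/2 .$$
The second norm is thus at most
$$|v|\big(|Qz|^2-|Qz\odot Q'z|^2\big)^{1/2}+|v|^2/2\le|v|\sqrt{1-|F(z)|^2}+|v|^2/2 .$$
Also $1-|F(z)|^2\le2(1-|F(z)|)\le2\omega$. The total is at most $\kappa q(1+q)(1+\sqrt{2\omega}+q)$, which gives the claim.

(iii) Linear branches follow from (6). A gated branch has zero derivative at $z=0$, so assume $z\ne0$. Let $\vartheta=\nu/r^2=1-|z|^2$. For a unit vector $h$, put $g=DN(x)h=(h-\langle z,h\rangle z)/r$. Let $\bar z,\bar g$ be the unit vectors along $z,g$. Then $|g|\le1/r$ and $|\langle\bar z,g\rangle|\le\vartheta/r$.

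Each row of $Q'$ satisfies $(Q'\bar z)_j^2+(Q'\bar g)_j^2\le1+|\langle\bar z,\bar g\rangle|$. The product rule and Cauchy–Schwarz give
$$\begin{aligned}|DF(z)g|^2&\le\kappa^2|z|^2|g|^2\sum_j\big[(Q\bar g)_j^2+(Q\bar z)_j^2\big]\big[(Q'\bar z)_j^2+(Q'\bar g)_j^2\big]\\&\le\frac{2\kappa^2(1-\vartheta)(1+\vartheta)}{r^2}=\frac{2\kappa^2\vartheta(1-\vartheta^2)}{\nu}\le\frac{4\kappa^2}{3\sqrt3\,\nu}<\frac1\nu .\qquad\square\end{aligned}$$

### A.2 One trajectory

**Lemma A.2.** *Let $(x_s)$ follow (2) with $|x_0|\ge1$, allowing branches in $\operatorname{conv}\mathcal B$. Put $V_s=F_s\circ N$, and let $\omega_s$ be the defect of $F_s$ at $x_{s-1}$. There is $R\in[\delta,1]$ such that the following hold with $\Pi=CR^{-\kappa}e^\tau$.*

*(a) $r(x_s)\ge\delta$ for all $s$, and $\sum_s\lambda_s\big(\omega_s+\delta^2/r(x_{s-1})^2\big)\le9(1+\tau)R$.*

*(b) Let $x_0'=x_0+\zeta_0$ and $x_s'=x_{s-1}'+\lambda_sV_s(x_{s-1}')+\zeta_s$. Put $M_n=\max_{j\le n}|\zeta_0+\dots+\zeta_j|$. If $\Pi M_n\le\delta/2$, then $|x_j'-x_j|\le\Pi M_n$ for all $j\le n$.*

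*Proof.* Append a zero branch so that the weights sum to $A$. Interpolate the trajectory linearly, spending time $\lambda_s$ on step $s$. Write $r(t)$ for the value of $r$ at time $t$, and put $\omega(t)=\omega_s$ during step $s$. The function $r(t)$ is 1-Lipschitz, so $r(t)\ge\max\{1-t,\sqrt\nu\}\ge\delta$.

Set $\bar t=1-\delta$ and $R=\min\{1,r(\bar t)\}$. The definitions give $0\le A-\bar t\le(1+\tau)\sqrt\nu$.

On each step, $r(t)$ is convex with initial slope $\omega_s-1$. Hence $\int_0^{\bar t}\omega\le r(\bar t)-r(0)+\bar t\le r(\bar t)$. The integral is also at most $2$, so
$$\int_0^{\bar t}\omega\,dt\le2R.\tag{7}$$

For $t\le\bar t$ we have both $r(t)\ge\bar t-t$ and $r(t)\ge R-(\bar t-t)$. Thus $r(t)\ge\underline r(t):=\max\{\bar t-t,R/2\}$. Since $\underline r$ is nonincreasing, $r(x_{s-1})\ge\underline r(t)$ at all times $t\le\bar t$ in step $s$. Direct integration gives
$$\int_0^{\bar t}\frac{dt}{\underline r}\le1+\log\frac2R,\qquad\int_0^{\bar t}\frac{dt}{\underline r^2}\le\frac4R.\tag{8}$$

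In (a), the interval $[0,\bar t]$ contributes at most $2R+4\delta^2/R\le6R$. The rest contributes at most $3(1+\tau)\sqrt\nu\le3(1+\tau)R$.

For (b), put
$$\ell_s=\min\Big\{\frac1{\sqrt\nu},\ \frac{\kappa}{r(x_{s-1})}\Big(1+\sqrt{2\omega_s}+\frac{3\delta}{r(x_{s-1})}\Big)\Big\}.$$
Lemma A.1 gives $|V_s(x')-V_s(x_{s-1})|\le\ell_s|x'-x_{s-1}|$ whenever $|x'-x_{s-1}|\le\delta/2$. Use the second term of the minimum before $\bar t$ and the first afterwards. By (7), (8) and Cauchy–Schwarz,
$$\sum_s\lambda_s\ell_s\le\kappa\Big(1+\log\frac2R+\sqrt{4R\cdot\frac4R}+\frac{12\delta}R\Big)+1+\tau\le\log\Pi .$$
While the earlier errors are at most $\delta/2$, we have
$$|x_j'-x_j|\le M_n+\sum_{s\le j}\lambda_s\ell_s|x_{s-1}'-x_{s-1}| .$$
Induction gives $|x_j'-x_j|\le M_n\prod_{s\le j}(1+\lambda_s\ell_s)\le\Pi M_n\le\delta/2$. □

### A.3 Upper bound in Theorem 4.1

Apply Lemma A.2(b) with only $\zeta_0$ nonzero. The pointwise Lipschitz constant of $\Phi$ is at most $C\delta^{-\kappa}e^\tau$ at every $|x_0|\ge1$. For $d\ge2$, any two such points are joined within $\{|x|\ge1\}$ by a path at most $\pi/2$ times their distance. Integrate along that path. □

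## B DEPTH REDUCTION AND COMPLEXITY UPPER BOUNDS

### B.1 Proof of Theorem 4.2

Put $\eta=c\alpha^2/((1+\tau)K)^2$, with $c$ small. Then $\eta\le\delta^3/4$. Discard sublayers of weight zero. Partition the rest greedily into maximal consecutive blocks, each either a single sublayer or of total weight at most $\eta$. Two adjacent blocks together weigh more than $\eta$. There are therefore at most $2A/\eta+1\le C(1+\tau)^3K^2/\alpha^2$ blocks.

Let $\Lambda_b$ be the weight of block $b$. We use two stacks with weights $\Lambda_b$.

- The *averaged* stack uses $\bar F_b=\sum_{s\in b}\lambda_sF_s/\Lambda_b$.
- The *sampled* stack $\Psi$ uses $F_{J_b}$, where the $J_b$ are independent and $\Pr(J_b=s)=\lambda_s/\Lambda_b$ for $s\in b$.

Fix an input. Apply Lemma A.2 to the averaged trajectory $(\bar x_b)$, obtaining $R$, $\Pi$ and defects $\bar\omega_b$. Let $(x_b')$ be either the sampled trajectory or the original trajectory observed at block ends. Both satisfy
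$$x_b'=x_{b-1}'+\Lambda_b\bar F_b(N(x_{b-1}'))+\zeta_b,$$
with $\zeta_b=0$ on singleton blocks.

Put $\tilde\zeta_b=\zeta_b\mathbf 1\{|x_{b-1}'-\bar x_{b-1}|\le\delta/2\}$, and let $M$ be the largest norm of a partial sum of the $\tilde\zeta_b$. At the last block,
$$|N(x')-N(\bar x)|\le4\Pi M/\delta.\tag{9}$$
If $\Pi M>\delta/2$, this holds because the left side is at most $2$. Otherwise, induction with Lemma A.2(b) shows that $\tilde\zeta_b=\zeta_b$ for all $b$ and that $|x'-\bar x|\le\Pi M$. Then (6) gives (9).

*Original trajectory.* Suppose the indicator is one on a nonsingleton block. Then $r(x_{b-1}')\ge\delta/2$, and every state in the block is within $\eta\le\delta/4$ of $x_{b-1}'$. Lemma A.1(ii) gives $|\tilde\zeta_b|\le14\eta\Lambda_b/\delta$. Hence
$$M\le14A\eta/\delta\le14(1+\tau)\sqrt{\eta R}.$$

*Sampled trajectory.* The $\tilde\zeta_b$ are martingale differences. A variance is at most the second moment about any fixed point, and we choose the point $-N(\bar x_{b-1})$. When the indicator is one on a nonsingleton block, Lemma A.1(i)–(ii) gives
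$$\mathbb E\big[|\tilde\zeta_b|^2\mid J_1,\dots,J_{b-1}\big]\le\Lambda_b^2\,\mathbb E_{J_b}\big|V_{J_b}(x_{b-1}')+N(\bar x_{b-1})\big|^2\le C\eta\Lambda_b\Big(\bar\omega_b+\frac{\delta^2}{r(\bar x_{b-1})^2}\Big).$$
Doob's inequality and Lemma A.2(a) give $\mathbb EM^2\le C(1+\tau)\eta R$.

Apply (9) to both trajectories. Since $R\ge\delta$ and $\kappa>1/2$,
$$\big(\mathbb E|N(\Psi(x))-N(\Phi(x))|^2\big)^{1/2}\le C(1+\tau)\sqrt\eta\,\frac{R^{1/2-\kappa}e^\tau}{\delta}\le C(1+\tau)K\sqrt\eta\le\alpha .$$
The law of $\Psi$ does not depend on $x$. Integrate over $\mathsf P$ and choose a realization whose error is at most the mean. □

### B.2 Proof of (3)

*Covering one branch.* For $0<\alpha'\le1$, the family $\mathcal B$ has a uniform $\alpha'$-net on the unit ball of log-size at most $CP\log(e/\alpha')$. Indeed, each matrix ranges over the unit ball of a normed space of dimension at most $P$, and $F$ is $\kappa$-Lipschitz in that matrix for that norm. Changing $\beta$ to $\beta'$ changes $F$ by at most $\sqrt{d_{\rm ff}}\min\{|\beta-\beta'|,1/\beta+1/\beta'\}$. So $Cd_{\rm ff}/\alpha'^2$ values of $\beta$ suffice.

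*Covering stacks.* Apply Theorem 4.2 to the empirical measure, obtaining a stack of depth at most $D_\alpha=\lceil C(1+\tau)^3K^2/\alpha^2\rceil$. Round its branches to the net and its weights down to multiples of $\alpha'/D_\alpha$. This is a perturbation as in Lemma A.2(b), with $M_n\le(A+1)\alpha'$. The normalized output changes by at most
$$C(1+\tau)\alpha'\delta^{-\kappa-1}e^\tau\le C\alpha'K^2 .$$
Take $\alpha'=c\alpha/K^2$ and add an $\alpha$-net of readout vectors. After rescaling $\alpha$, the empirical $L_2$ covering numbers of the readout class satisfy
$$\log\mathcal M(\alpha)\le CP(1+\tau)^3K^2\alpha^{-2}\log(eK/\alpha).$$

*Chaining.* For a class bounded by one, Dudley's inequality (see Bartlett et al., 2017, Lemma A.5) bounds the Rademacher complexity by
$$C\alpha_0+\frac C{\sqrt m}\int_{\alpha_0}^1\sqrt{\log\mathcal M(\alpha)}\,d\alpha\qquad(0<\alpha_0\le1).$$
We may assume $K\le\sqrt m$, since $\mathfrak C_m\le1$. Take $\alpha_0=m^{-1/2}$. Both $1+\tau$ and $\log(eK/\alpha)$ are then at most $\log(em)$, which gives (3). □

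### B.3 Proof of Proposition 4.3

After weight $t$, every position of every stack has $r\ge\max\{1-t,\delta\}$. By (6), the recursion in the proof of Lemma A.2(b) holds between such trajectories without a smallness condition, with
$$\Pi=\exp\int_0^A\frac{\chi\,dt}{\max\{1-t,\delta\}}\le\delta^{-\chi}e^{\chi(1+\tau)} .$$

Repeat B.1 with $K'$ in place of $K$ and without indicators. For the original trajectory, $M\le\chi A\eta/\delta\le\chi(1+\tau)\sqrt\eta$.

For the sampled trajectory we use Pinelis (1994, Theorem 3.5). A Hilbert-space martingale $(S_n)$ starting at zero, with increments bounded by $a_b$, satisfies
$$\Pr\big(\max_n|S_n|\ge u\big)\le2\exp\Big(-\frac{u^2}{2\sum_ba_b^2}\Big).$$
At each position we have $\sum_ba_b^2\le4A\eta$. A union bound over positions gives $\mathbb EM^2\le CA\eta\log(eT)$.

The root-mean-square error of the normalized output is therefore at most $C(1+\tau)K'\sqrt\eta$. The rounding error in B.2 is at most $\Pi(A+1)\alpha'/\delta\le C\alpha'K'^2$. The counting and chaining in B.2 now apply with $K'$ and $P'$. □

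## C THE LOWER-BOUND CONSTRUCTION

### C.1 Two standard devices

**Lemma C.1 (Switching).** *Let $t\mapsto F_t$ be piecewise continuous on $[0,L]$, with values in the closure of $\operatorname{conv}\mathcal B$, for the uniform norm on the unit ball. Given $\rho>0$, every sufficiently large $D$ admits a stack with $D$ weights equal to $L/D$ whose $s$th state is within $\rho$ of the solution of $\dot x=F_t(N(x))$ at time $sL/D$.*

*Proof.* Fix $\alpha>0$. By compactness and rational approximation, there is an integer $q$ such that every $F_t$ is within $\alpha$ of an average of $q$ unit branches. On each window of length $h=qL/D$, apply in turn the $q$ branches chosen for its starting time.

All fields are bounded by one and $\nu^{-1/2}$-Lipschitz. For large $D$, the error created in a window is at most $C(\alpha h+h^2/\sqrt\nu)$. A bounded number of windows contain a jump or are incomplete, and each adds at most $2h$. Apply Grönwall's inequality, then let $D\to\infty$ and $\alpha\to0$. □

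For $\xi\in\{\pm1\}^k$, define the unit vector $v_\xi=(\xi/\sqrt{2k},\,1/\sqrt2)\in\mathbb R^{k+1}$.

**Lemma C.2 (Interpolation).** *Let $0<\gamma\le\gamma_0:=2^{-k/2}/(8k^2)$. For every labeling, there is $\psi$ in the convex hull of $\{\pm\langle g,\cdot\rangle_+:|g|\le1\}$ with $\psi(v_\xi)=\gamma\varepsilon_\xi$ for all $\xi$.*

*Proof.* By Parseval, the Fourier coefficients of the labeling have $\ell_1$ norm at most $2^{k/2}$. The parity on a set $I$ is $(-1)^j$, where $j=\sum_{i\in I}(1-\xi_i)/2$, and
$$(-1)^j=1-2j_++4\sum_{l=1}^{k-1}(-1)^{l-1}(j-l)_+ .$$
Each $j-l$ equals $\langle g,v_\xi\rangle$ for some $|g|\le2k$. The constant $1$ has this form with $|g|=\sqrt2$. Each parity therefore has total coefficient weight at most $\sqrt2+2k(4k-2)\le8k^2$. □

### C.2 Proof of Theorem 3.2

We construct a flow of duration at most $A$ and then apply Lemma C.1. Use coordinates $x=(p,y,u)\in\mathbb R\times\mathbb R\times\mathbb R^{k+1}$, with any others equal to zero. Write $N(x)=(z_p,z_y,z_u)$, and take $w=e_y$. The inputs are
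$$x^\xi=(1,0,\theta v_\xi),\qquad\theta^2=\delta/\log(e/\delta)\le\delta .$$
For a small absolute constant $c_0$, set
$$\mu=c_0\min\Big\{1,\frac{\gamma_0K}{\sqrt{\log(e/\delta)}}\Big\},\qquad\gamma=\frac{\mu\sqrt\delta}{\theta K}\le\gamma_0 .$$
Then $\gamma\theta=\mu\delta^{1+\kappa}e^{-\tau}$. In every gated branch below, all rows of $U$ equal $e_p$, and $\|G\|,\|W\|\le1$.

**Stage 1: writing.** For $|g|\le1$, consider
$$z\mapsto z_p\big(-(z_p)_+,\ \pm\langle g,z_u\rangle_+,\ 0\big).$$
This is the limit as $\beta\to\infty$ of a unit branch with two hidden units, whose gate rows are orthogonal and whose output columns are orthonormal. Taking convex combinations, we may replace $\pm\langle g,\cdot\rangle_+$ by the function $\psi$ of Lemma C.2. Since $\psi$ is positively homogeneous, the flow is
$$\dot p=-p^2/r^2,\qquad\dot y=\varepsilon_\xi\gamma\theta\,p/r^2,\qquad\dot u=0 .$$

Run it for time $1/4$. Throughout, $3/4\le p\le1$ and $p^2\le r^2\le p^2+3\delta$. The final values $p_1,y_1$ therefore satisfy
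$$\varepsilon_\xi y_1\asymp\mu\delta^{1+\kappa}e^{-\tau},\qquad\frac14=\int_{p_1}^1\frac{r^2}{p^2}\,dp\le1-p_1+C\delta.\tag{10}$$
At each time, the triple $(p,|y|,|u|)$ is the same for every input and labeling.

**Stage 2: amplifying while moving inward.** Let $C_1\ge2$ be an absolute constant, fixed below. Suppose first that $C_1\delta<3/4$. We run until $p=C_1\delta$. Put
$$b=\delta/p\le1/2,\qquad a=\sqrt{1-b^2},\qquad\beta=\sqrt2\,t_*\,r/\delta .$$
Use the following branch, which has $2k+5$ hidden units:
$$\begin{aligned}F_p&=-z_p\,\sigma_\beta(az_p),\\F_y&=\frac{z_p}{\sqrt2}\Big[\sigma_\beta\Big(\frac{bz_p+z_y}{\sqrt2}\Big)-\sigma_\beta\Big(\frac{bz_p-z_y}{\sqrt2}\Big)\Big],\\F_u&=-\frac{z_p}{\sqrt2}\Big[\sigma_\beta\Big(\frac{z_u}{\sqrt2}\Big)-\sigma_\beta\Big(-\frac{z_u}{\sqrt2}\Big)\Big].\end{aligned}$$
On the coordinates in use, $G$ has orthonormal columns because $a^2+b^2=1$, and $W$ has orthonormal rows. So this is a unit branch.

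Our choices give $\beta bz_p/\sqrt2=t_*$ and $\beta z_y/\sqrt2=t_*y/\delta$. By (1), the flow is
$$\dot p=-\phi\,\frac{p^2}{r^2},\qquad\dot y=S\,\frac{py}{r^2},\qquad\dot u=-\frac{pu}{2r^2}.\tag{11}$$
Here $\phi=a/(1+e^{-\sqrt2t_*a/b})$, and $S$ is the mean of $\mathrm{swish}'$ over the interval with endpoints $t_*(1\pm|y|/\delta)$. Since $b\le1/2$ and $\mathrm{swish}''$ is bounded,
$$1\le1/\phi\le1+Cb^2,\qquad\kappa-C|y|/\delta\le S\le\kappa .$$

System (11) gives closed equations for $(p,|y|,|u|)$. This triple therefore remains common to all inputs and labelings. Consequently $a,b,\beta$ are functions of time alone, as Lemma C.1 requires.

*Signal growth.* In the variable $\ell=\log(1/p)$,
$$\frac{d\log|y|}{d\ell}=\frac S\phi,\qquad\frac{d\log|u|^2}{d\ell}=-\frac1\phi\le-1,\qquad\int b\,d\ell\le\frac12 .$$
Thus $|u|^2\le2\theta^2p$ and $|y|\le C|y_1|p^{-\kappa}$. By (10), $|y|/\delta\le C\mu b^\kappa\le b$ once $c_0$ is small. Then $S>0$, because $\mathrm{swish}'>0$ on $[0,\infty)$, and so $S/\phi\ge\kappa-Cb$. Integrating gives
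$$|y|\asymp|y_1|\,p^{-\kappa}.$$

*Budget.* We have $r^2\le p^2+2\delta^2+2\theta^2p$. The duration of the stage is
$$\int_{C_1\delta}^{p_1}\frac{r^2}{\phi p^2}\,dp\le\int_{C_1\delta}^{p_1}\Big(1+\frac{C\delta^2}{p^2}+\frac{C\theta^2}p\Big)dp\le p_1-C_1\delta+C\delta .$$
The last step uses the choice of $\theta$, and $C$ does not depend on $C_1$. By (10), a large enough $C_1$ makes the first two stages last at most $1-\delta\le\min\{A,1\}$. They end with
$$\varepsilon_\xi y_2\asymp\mu\delta e^{-\tau},\qquad|(p_2,u_2)|\le C\delta.\tag{12}$$

If $C_1\delta\ge3/4$, skip Stage 2. Then $\delta\asymp1$, so (12) already holds, and the duration is $1/4\le\min\{A,1\}$.

**Stage 3: spending the excess.** If $\tau>0$, then $\delta=\sqrt\nu$. Use the linear branch $\operatorname{diag}(-1,1,-I)$. In the clock $s=\int dt/r$, the solution is $y=y_2e^s$ and $(p,u)=(p_2,u_2)e^{-s}$. For $s\le\tau$, (12) bounds the elapsed time by
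$$\int_0^sr\,ds'\le\sqrt\nu\,s+|(p_2,u_2)|+|y_2|e^s\le\sqrt\nu\,(s+C_2),$$
with $C_2$ absolute. If $\tau>C_2$, run until $s=\tau-C_2$, which takes time at most $\tau\sqrt\nu=A-1$. Otherwise skip this stage.

**Conclusion.** The total duration is at most $A$. At the end, $\varepsilon_\xi y\asymp\mu\delta$ and $r\le C\delta$, so the margin is at least $c\mu$.

If $\log(1/\delta)\le4k$, the definition of $\mu$ gives (5). Otherwise $K/\sqrt{\log(e/\delta)}\ge1/\delta\ge k^22^{k/2}$. Then $\mu\ge c_0/8$, and (5) holds again.

The stage durations and the radius at each time depend on neither the input nor the labeling. Apply Lemma C.1 to each stage, with common large depths for the finitely many labelings. This preserves half the margin and gives the claim about radii. Stages 1 and 2 use only gated branches, and Stage 3 is absent when $A\le1$. □

### C.3 The remaining lower bounds

*Proof of (4).* Here $n\le2^k\le4K^2$, so Theorem 3.2 shatters $n$ inputs with margin $ck^{-5/2}$. Form a sample of size $m$ in which each appears at least $\lfloor m/n\rfloor\ge m/(2n)$ times. Given the Rademacher signs, label each input by the sign of the sum over its copies. A sum of $j$ signs has expected absolute value at least $\sqrt{j/2}$, by Khintchine's inequality. Hence $\mathfrak C_m\ge ck^{-5/2}\sqrt{n/m}$. Finally, $n\ge\frac12\min\{m,K^2\}$. □

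*Lower bound in Theorem 4.1.* Omit Stage 1 and the coordinates $u$, so that two coordinates and three hidden units suffice. Start Stages 2 and 3 from the inputs $(1,\pm y_1)$, where $y_1=c_0\delta^{1+\kappa}e^{-\tau}$. The estimates above hold with $p_1=1$, $\theta=0$ and $\mu=c_0$. The outputs are at distance $\asymp c_0\delta$, so the ratio of output to input distance is $\asymp\delta^{-\kappa}e^\tau$. Lemma C.1 transfers this to a stack. □
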